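# Forecasting the Query Point: Optimal Variance Reduction on Every Parallel Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel stochastic convex optimization when the gradient noise varies smoothly with the model and a sample may be evaluated more than once. This is the usual setting of variance reduction. The known tight lower bound for intermittent communication does not cover it, and its minimax error has been open. We determine this error, up to logarithmic factors, on every oracle graph and for all values of the problem parameters. One accelerated method is optimal on all graphs. It forecasts its own query points, so that large minibatches can be requested well before they are needed. The matching lower bound holds for randomized algorithms with unlimited reuse of samples. For $M$ machines, $R$ rounds and $K$ local queries per round, smooth losses improve the optimization term of accelerated minibatch SGD by a factor of $\sqrt K$. With problem constants of order one, $\tilde\Theta(M^{1/3})$ rounds are therefore necessary and sufficient for linear speedup.

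## 1 Introduction

Large models are trained on many machines, and the cost of training depends on how often these machines must wait for each other. Minibatching reduces gradient noise in proportion to the number of machines, but requires communication at every step (Dekel et al., 2012). Local steps need no communication, but each one sees the noise of a single machine.

The oracle graph model of Woodworth et al. (2018) makes this trade-off precise. Its best-known case is intermittent communication, in which $M$ machines each make $K$ queries in each of $R$ rounds. Let the objective be convex and $H$-smooth, with a minimizer of norm at most $B$, and let the gradient variance be at most $\sigma^2$. Woodworth et al. (2021) proved that the minimax error, up to logarithms and the trivial cap $HB^2$, is

$$
\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\Big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}. \tag{1}
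$$

Thus it is optimal either to take no local steps or to use only one machine.

The hard oracle behind (1) is not the gradient of a smooth sample loss. In learning problems the losses are often smooth, and one sample can be differentiated at two points. Woodworth et al. (2021, Section 5) singled out both features as ways around their bound. Recently, Dahan et al. (2026) gave a local method for smooth sample losses that beats accelerated minibatch SGD in some regimes. To our knowledge, the optimal rate in this model was unknown even for intermittent communication.

Our contributions:

- **The minimax error of every graph.** We characterize the error, up to logarithmic factors, by the sequences of minibatches that the graph can execute (Theorem 3.1). For $H$-smooth sample losses and $R\ge2$, the term $HB^2/R^2$ in (1) becomes $HB^2/(\sqrt K R^2)$.
- **One optimal algorithm.** We add damping at all time scales to an accelerated method, which makes its query points predictable. An unbiased gradient estimate is then assembled from evaluations at forecasts of the query point. Each sample is used in a single two-point query.
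- **A lower bound that allows reuse.** Our hard instances satisfy the noise assumptions for every sample, not only in mean square. Unlimited reuse of samples and higher-order local oracles gain at most logarithmic factors.

**Related Work.** When each sample loss is also convex, distributed SVRG can beat (1) (Lee et al., 2017; Woodworth et al., 2018). Novoselov et al. (2026) obtain minimax rates with repeated access under interpolation. We assume neither interpolation nor convexity of the samples. For sequential minimization of a convex sum of non-convex functions, see Allen-Zhu (2018) and Zhou and Gu (2019). Patel et al. (2022) study two-point oracles with intermittent communication for non-convex objectives. Tyurin and Richtárik (2024) study general networks under bounded variance alone.

Our method builds on accelerated stochastic approximation (Lan, 2012). Averaged query points (Cutkosky, 2019) move slowly. Levy (2023) combined this fact with same-sample gradient differences, and Aviv et al. (2021) used it to tolerate delays. Hakimi et al. (2019) predict future iterates in asynchronous training. Our telescoping estimator follows multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018). The damping is related to the negative momentum of Allen-Zhu (2017).

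The lower bound uses randomly rotated chains (Woodworth and Srebro, 2016), noise confined to the front of a chain (Arjevani et al., 2023; Woodworth et al., 2021), and randomized smoothing (Duchi et al., 2012).

## 2 Setting

We minimize $F(x)=\mathbb E_z f(x;z)$ over $\mathbb R^d$. Each $f(\cdot;z)$ is differentiable, and $\mathbb E\nabla f(x;z)=\nabla F(x)$. Write $\xi(x;z)=\nabla f(x;z)-\nabla F(x)$.

An *oracle graph* $\mathcal G$ is a directed acyclic graph with $n$ nodes. We write $u\prec v$ if $u$ is a strict ancestor of $v$. There is a pool $z_1,z_2,\dots$ of i.i.d. samples, accessed by index. Each node chooses an index $i$ and two points, and receives the value and gradient of $f(\cdot;z_i)$ at both. Its choice may depend on shared randomness and on the queries and answers of its ancestors. Indices may be repeated.

The output $\hat x$ may depend on all answers. We regard it as chosen at an extra node $\infty$ that succeeds all others.

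**Notation.** Norms are Euclidean unless marked. $\Pi$ is the projection onto the ball of radius $B$ about the origin, and $a_+=\max\{a,0\}$. We set $\lambda=1+\lceil\log_2 n\rceil$, and a tilde hides powers of $\lambda$. The letters $c,C$ denote positive absolute constants.

**Assumptions.**

**Smooth Convex Objective:** $F$ is convex and $H$-smooth, with a minimizer $x^*$ such that $\|x^*\|\le B$.

**Bounded Variance:** for all $x$,
$$\mathbb E\|\xi(x;z)\|^2\le\sigma^2. \tag{2}$$

**Smooth Noise:** for all $x,y$,
$$\mathbb E\|\xi(x;z)-\xi(y;z)\|^2\le\delta^2\|x-y\|^2. \tag{3}$$

The minimax error $\mathcal E(\mathcal G)$ is the infimum over algorithms of the supremum of $\mathbb EF(\hat x)-F(x^*)$ over such instances, in any dimension.

Call an instance *uniform* if (2) and (3) hold for every $z$, without the expectation. If all samples are $H$-smooth, then (3) holds with $\delta=H$. Conversely, the samples of a uniform instance are $(H+\delta)$-smooth. Our lower bound uses uniform instances, so the case $\delta=H$ gives the minimax error for $H$-smooth sample losses.

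## 3 Minibatch Schedules and the Minimax Error

A sequential minibatch method can run on a graph whenever the graph has room for its batches in the right order.

**Definition 3.1.** A *schedule* is a list of integers $\mathbf k=(k_0;k_1,\dots,k_J)$ with $J\ge0$, $k_0\ge0$, and $k_j\ge1$ for $j\ge1$. The graph *hosts* $\mathbf k$ if it has node sets $S_0,\dots,S_J$ with $|S_j|=k_j$ such that $u\prec v$ whenever $u\in S_i$, $v\in S_j$ and $i<j$.

Let $\nu(k)=|\{j\ge1:k_j\ge k\}|$. Omitting terms with zero denominator, define

$$
\operatorname{val}(\mathbf k)=\min\Big\{\frac{HB^2}{(J+1)^2},\ \frac{\sigma B}{\sqrt{k_0}},\ \min_{k\ge2}\frac{\sigma B}{\sqrt{k\,\nu(k)}},\ \min_{k\ge2}\frac{\delta B^2}{\sqrt k\,\nu(k)^2}\Big\},
$$

$$
\varepsilon(\mathcal G)=\sup\{\operatorname{val}(\mathbf k):\ \mathcal G\text{ does not host }\mathbf k\}.
$$

**Theorem 3.1.** For every oracle graph, all $H,B>0$ and all $\sigma,\delta\ge0$,
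$$
c\,\lambda^{-7}\,\varepsilon(\mathcal G)\ \le\ \mathcal E(\mathcal G)\ \le\ C\lambda^2\,\varepsilon(\mathcal G).
$$

Sections 4 and 5 give the two inequalities. The theorem reduces the minimax error to a packing problem, which we solve for two architectures in Appendix C.

### 3.1 Intermittent Communication

Here a node succeeds all nodes of earlier rounds and the earlier nodes of its own machine.

**Corollary 3.1.** For $R\ge2$, we have $\mathcal E(\mathcal G)=\tilde\Theta(\min\{HB^2,E\})$, where
$$
E=\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\delta B^2}{\sqrt K\,R^2}\Big\}.
$$

**Remark 3.1.** For large $\delta$ this is (1). If $H,\delta,\sigma,B$ are of order one, then
$$E\asymp \frac1{\sqrt{MKR}}+\frac1{\sqrt K R^2}.$$
The statistical rate is therefore reached at $\tilde\Theta(M^{1/3})$ rounds, whatever $K$ is. Accelerated minibatch SGD needs $(MK)^{1/3}$ rounds.

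### 3.2 Decentralized Networks

Let $M$ machines form a $p$-dimensional torus with equal sides. In each of $T$ steps, every machine makes one query and then communicates with its neighbors.

**Corollary 3.2.** For fixed $p\ge3$ and $\delta\le H$,
$$
\mathcal E(\mathcal G)=\tilde\Theta\Big(\min\Big\{HB^2,\ \frac{HB^2}{T^2}+\frac{\sigma B}{\sqrt{T\min\{M,T^p\}}}\Big\}\Big).
$$
For $p=2$, the error can exceed this expression by a factor $\tilde\Omega(T^{1/3})$.

**Remark 3.2.** When $M\le T^3$, a three-dimensional torus thus attains the rate of all-to-all communication at every step, up to logarithms.

## 4 Acceleration with Forecasts

Fix a target $\varepsilon\in(0,HB^2]$. Let $N$ be the smallest power of two with $N^2\ge64HB^2/\varepsilon$, and set
$$
\Lambda=1+\log_2N,\qquad \eta=\frac{B^2}{\varepsilon N^2}\le\frac1{64H}.
$$

### 4.1 Damping at All Time Scales

An ordinary accelerated step starts from the previous state. Ours starts from a mixture of earlier states. Define a distribution on lags by
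$$
\pi_\ell=\frac1{\Lambda\ell^2}\quad(2\le\ell\le2N),\qquad \pi_1=1-\sum_{\ell\ge2}\pi_\ell .
$$
Then $\pi_1\ge1/\Lambda$ and $\sum_\ell\ell\pi_\ell\le1+\ln(2N)/\Lambda\le2$. Because the mean lag is bounded, mixing slows the method by only a constant factor. The long tail damps oscillations of every period.

Let $A_t=\eta\,(t_+)^2$ and $a_t=A_t-\sum_\ell\pi_\ell A_{t-\ell}$. Since $t^2-((t-\ell)_+)^2\le2t\ell$,
$$
0<a_t\le4\eta t,\qquad \frac{a_ta_j}{A_t}\le16\eta\qquad(1\le j\le t). \tag{4}
$$

Set $w_t=x_t=0$ for $t\le0$. Given an estimate $g_t$ of $\nabla F(y_t)$, the update is
$$
\begin{aligned}
v_t&=\sum_\ell\pi_\ell w_{t-\ell}, &\qquad A_ty_t&=\sum_\ell\pi_\ell A_{t-\ell}x_{t-\ell}+a_tv_t,\\
w_t&=\Pi(v_t-a_tg_t), & A_tx_t&=\sum_\ell\pi_\ell A_{t-\ell}x_{t-\ell}+a_tw_t .
\end{aligned}\tag{5}
$$

Define $r_0=1$ and $r_i=\sum_{\ell\le i}\pi_\ell r_{i-\ell}$, so that $r_i\in[0,1]$. Unrolling (5) gives the convex combination
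$$
x_t=\frac1{A_t}\sum_{j=1}^t r_{t-j}a_jw_j. \tag{6}
$$
The point $y_t$ is the same combination with $w_t$ replaced by $v_t$.

### 4.2 Forecasts and the Gradient Estimator

For each *level* $s\in\{1,2,4,\dots,N\}$, divide $\{1,\dots,N\}$ into consecutive blocks of length $s$. For the block $(i,i+s]$, let
$$\omega=\frac1s\sum_{j=i-s+1}^{i}w_j.$$
For $t$ in this block, the *forecast* $y_t^s$ is (6) with $w_j$ replaced by $\omega$ for all $j>i$. All forecasts of a block are known after step $i$. Note that $y_t^N=0$. We also write $y_t^{1/2}=y_t$.

The forecast errors are controlled by
$$
Q_t=\sum_\ell\pi_\ell\|w_t-w_{t-\ell}\|^2=\|w_t-v_t\|^2+\sum_\ell\pi_\ell\|v_t-w_{t-\ell}\|^2,\qquad Q=\sum_{t=1}^NQ_t .
$$
The quantity $Q$ will appear with a negative sign in the convergence bound.

**Lemma 4.1.** For every level $s$,
$$
\sum_{t=1}^Na_t^2\|y_t^{s/2}-y_t^s\|^2\le2^{12}\eta^2\Lambda s^3Q .
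$$

*Proof.* Fix a block $I=(i,i+s]$ and $j\in I$. As $j'$ ranges over $(i-s,i]$, the lags $j-j'$ are distinct and lie in $[1,2s]$. Each has probability at least $1/(4\Lambda s^2)$ under $\pi$. By Jensen's inequality and the two expressions for $Q_j$,
$$
\max\{\|w_j-\omega\|^2,\|v_j-\omega\|^2\}\le4\Lambda sQ_j .
$$
For $t\in I$, equations (4) and (6) and the Cauchy–Schwarz inequality give
$$
a_t^2\|y_t-y_t^s\|^2\le(16\eta)^2\Big(\sum_{j\in I}\sqrt{4\Lambda sQ_j}\Big)^2\le2^{10}\eta^2\Lambda s^2\sum_{j\in I}Q_j .
$$
Summing over $t$ gives $\sum_ta_t^2\|y_t-y_t^s\|^2\le2^{10}\eta^2\Lambda s^3Q$. Apply this at $s$ and at $s/2$, where it is trivial if $s=1$. Then use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

Set
$$
\mu_s=\min\Big\{\frac{\Lambda\sigma^2B^2}{\varepsilon^2N},\ 2^{15}\Lambda^2\delta^2\eta^2s^3\Big\},\qquad m_s=\max\{1,\lceil\mu_s\rceil\}.
$$
Let $g_0$ be the average of $\max\{1,\lceil\sigma^2B^2/\varepsilon^2\rceil\}$ sample gradients at the origin. With a separate fresh sample $z_{t,s,i}$ for every triple, define
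$$
g_t=g_0+\sum_s\frac1{m_s}\sum_{i=1}^{m_s}\Big(\nabla f(y_t^{s/2};z_{t,s,i})-\nabla f(y_t^s;z_{t,s,i})\Big). \tag{7}
$$

> **Algorithm 1: Accelerated SGD with Forecasts**
>
> **Input:** $\varepsilon,H,B,\sigma,\delta$.
>
> **Initialize:** compute $g_0$ in one batch.
>
> **For** $t=1,\dots,N$:
> 1. For each level with $\mu_s\le1$, make its query for step $t$ as a batch of size one.
> 2. For each level with $\mu_s>1$, if $t$ begins a block of length $\max\{1,s/2\}$, make the level-$s$ queries for all steps of that block in one batch.
> 3. Form $g_t$ by (7) and apply (5).
>
> **Output:** $x_N$.

The samples for step $t$ may be evaluated early, but they affect no iterate before step $t$. The points of each batch depend only on earlier batches. Hence the algorithm runs on any graph that hosts its schedule.

**Theorem 4.1.** Algorithm 1 satisfies $\mathbb EF(x_N)-F(x^*)\le137\varepsilon$. Its batches form a deterministic schedule $\mathbf k$ with $\operatorname{val}(\mathbf k)\ge c\varepsilon/\Lambda^2$.

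The proof is in Appendix A.

*Proof of the upper bound in Theorem 3.1.* The schedule with $k_0=0$ and $n+1$ batches of size one is not hosted. Hence $\varepsilon(\mathcal G)\ge HB^2/(n+2)^2$.

Take $\varepsilon=C\lambda^2\varepsilon(\mathcal G)$. If $\varepsilon>HB^2$, output the origin. Otherwise $N\le16(n+2)$, so $\Lambda=O(\lambda)$. For large $C$, the schedule of Algorithm 1 has value greater than $\varepsilon(\mathcal G)$. It is therefore hosted, and Theorem 4.1 applies. ∎

## 5 A Matching Lower Bound

**Theorem 5.1.** Suppose that $\mathcal G$ does not host $\mathbf k$. For every randomized algorithm there is a uniform instance, in dimension polynomial in $n$, on which
$$
\mathbb EF(\hat x)-F(x^*)\ge c\,\lambda^{-7}\operatorname{val}(\mathbf k).
$$
This holds for any oracle whose answer at $x$ depends only on $f(\cdot;z)$ in an arbitrarily small neighborhood of $x$.

Taking the supremum over $\mathbf k$ gives the lower bound in Theorem 3.1.

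The instance, built in Appendix B, is a chain of locks. Each lock has a random sign vector as its key. While the lock is closed, the loss is affine in this key. We can therefore replace the key by a noisy unbiased copy, one copy per sample, and repeated queries to a sample reveal only that copy. The next lock stays hidden until the current one is opened.

A node may collect enough copies from ancestors that never coordinated with each other. The following lemma shows that this can happen only logarithmically many times in a row. For a set $U$ of nodes, let $T_\kappa(U)$ be the set of nodes, including $\infty$, with at least $\kappa$ strict ancestors in $U$.

**Lemma 5.1.** Let $U$ be closed under taking descendants, and let $\kappa\ge2k\ge2$. If $v\in T_\kappa^\lambda(U)$, the $\lambda$-fold iterate, then some $u\in U$ satisfies $|\{w:u\preceq w\prec v\}|\ge k$.

*Proof.* Suppose not. Let $U_i$ be the set of strict ancestors of $v$ in $T_\kappa^i(U)\subseteq U$. Every node of $U_{i+1}$ has at least $\kappa$ ancestors in $U_i$. Every node of $U_i$ has fewer than $k$ descendants in $U_{i+1}$. Counting pairs gives $|U_{i+1}|\le|U_i|/2$, so $|U_{\lambda-1}|\le n2^{1-\lambda}\le1$. But $v\in T_\kappa^\lambda(U)$ requires $|U_{\lambda-1}|\ge\kappa\ge2$. ∎

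## Conclusions and Future Work

For convex objectives with smooth noise, one sequential minibatch method is minimax optimal on every oracle graph, up to logarithmic factors. Two evaluations per sample suffice.

Future directions: **(i)** determine the rate when each sample may be evaluated at only one point, where our lower bound applies but our algorithm does not; **(ii)** treat convex sample losses on general graphs, since our hard samples are non-convex; **(iii)** account for message size and arithmetic, which the oracle model does not charge for; **(iv)** reduce the logarithmic gap.

## Appendix A: Proof of Theorem 4.1

### A.1 Convergence

Let $e_0=g_0-\nabla F(0)$, so that $\mathbb E\|e_0\|\le\varepsilon/B$. For $t\ge1$, let $e_t=g_t-\nabla F(y_t)-e_0$.

Condition on $g_0$ and on the samples assigned to steps before $t$. This fixes $v_t$, $y_t$ and all $y_t^s$. The means in (7) telescope, so $e_t$ has conditional mean zero. Its summands are conditionally independent, so (2) and (3) give
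$$
\mathbb E\|e_t\|^2\le\sum_s\frac1{m_s}\min\big\{4\sigma^2,\ \delta^2\,\mathbb E\|y_t^{s/2}-y_t^s\|^2\big\}. \tag{8}
$$

Write $\Delta_t=F(x_t)-F(x^*)$. We have $x_t-y_t=(a_t/A_t)(w_t-v_t)$, and $Ha_t^2/A_t\le1/4$ by (4). Apply smoothness at $y_t$ and expand $x_t$ by (5). Then bound the tangent plane at $y_t$ by $F$ at each $x_{t-\ell}$ and at $x^*$. This gives
$$
A_t\Delta_t\le\sum_\ell\pi_\ell A_{t-\ell}\Delta_{t-\ell}+a_t\langle\nabla F(y_t),w_t-x^*\rangle+\tfrac18\|w_t-v_t\|^2 .
$$

Substitute $\nabla F(y_t)=g_t-e_t-e_0$. The projection inequality, Young's inequality and $\|w_t-x^*\|\le2B$ give, respectively,
$$
\begin{aligned}
a_t\langle g_t,w_t-x^*\rangle&\le\tfrac12\|v_t-x^*\|^2-\tfrac12\|w_t-x^*\|^2-\tfrac12\|w_t-v_t\|^2,\\
-a_t\langle e_t,w_t-x^*\rangle&\le-a_t\langle e_t,v_t-x^*\rangle+2a_t^2\|e_t\|^2+\tfrac18\|w_t-v_t\|^2,\\
-a_t\langle e_0,w_t-x^*\rangle&\le2Ba_t\|e_0\| .
\end{aligned}
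$$
Moreover,
$$\|v_t-x^*\|^2=\sum_\ell\pi_\ell\|w_{t-\ell}-x^*\|^2-\sum_\ell\pi_\ell\|v_t-w_{t-\ell}\|^2.$$
Therefore $\Phi_t=\mathbb E\big[A_t\Delta_t+\frac12\|w_t-x^*\|^2\big]\ge0$ satisfies
$$
\Phi_t\le\sum_\ell\pi_\ell\Phi_{t-\ell}-\tfrac14\mathbb EQ_t+2a_t^2\mathbb E\|e_t\|^2+2a_t\varepsilon .
$$

Sum over $t=1,\dots,N$. On the right, each $\Phi_j$ with $1\le j<N$ has total coefficient at most $1$. The terms with $j\le0$ are at most $B^2/2$, and their total coefficient is at most $\sum_\ell\ell\pi_\ell\le2$. Also $\sum_ta_t\le4\eta N^2=4B^2/\varepsilon$. Hence
$$
\Phi_N\le9B^2-\tfrac14\mathbb EQ+2\sum_ta_t^2\mathbb E\|e_t\|^2 .
$$

We have $\sum_ta_t^2\le16\eta^2N^3=16B^4/(\varepsilon^2N)$. By (8) and Lemma 4.1, level $s$ contributes to the last term at most
$$
\frac1{m_s}\min\Big\{\frac{128\sigma^2B^4}{\varepsilon^2N},\ 2^{13}\delta^2\eta^2\Lambda s^3\,\mathbb EQ\Big\}\le\frac{128B^2}{\Lambda}+\frac{\mathbb EQ}{4\Lambda},
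$$
where we used $m_s\ge\mu_s$. There are $\Lambda$ levels, so $\Phi_N\le137B^2$. Dividing by $A_N=B^2/\varepsilon$ proves the error bound.

### A.2 The Schedule

If $\sigma B\ge\varepsilon$, let $k_0$ be the size of the initial batch. Then $k_0\le2\sigma^2B^2/\varepsilon^2$. Otherwise set $k_0=0$ and count the initial query as an ordinary batch of size one.

Each level has at most $N$ batches, so $J\le\Lambda N+1$. Thus $(J+1)^2\le C\Lambda^2HB^2/\varepsilon$.

A level with $\mu_s>1$ has at most $2N/s$ batches, each of size at most $2s\mu_s$. The other levels have only batches of size one. Fix $k\ge2$ with $\nu(k)>0$, and let $s$ be the smallest level with a batch of size at least $k$. Then $k\le2s\mu_s$ and $\nu(k)\le4N/s$. Consequently,
$$
k\,\nu(k)\le8N\mu_s\le\frac{8\Lambda\sigma^2B^2}{\varepsilon^2},\qquad
k\,\nu(k)^4\le\frac{2^9N^4\mu_s}{s^3}\le\frac{2^{24}\Lambda^2\delta^2B^4}{\varepsilon^2}.
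$$
Every term in $\operatorname{val}(\mathbf k)$ is therefore at least $c\varepsilon/\Lambda^2$. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 Stages

Truncate the schedule so that $J\le n+1$, and cap each batch size at $n+1$. It is still not hosted, and its value does not decrease.

Form a sequence $\kappa_0,\kappa_1,\dots,\kappa_P$ as follows. Set $\kappa_0=k_0$. For $j\ge1$, keep each $k_j=1$, and replace each $k_j\ge2$ by $\lambda$ copies of the power of two in $[2k_j,4k_j)$. Thus $P\le\lambda J$.

Let $V_{-1}$ contain all nodes, including $\infty$, and let $V_j=T_{\kappa_j}(V_{j-1})$. These sets are nested and closed under taking descendants.

We claim that $\infty\notin V_P$. Otherwise start from $u_J=\infty$ and go backwards through the original batches. Lemma 5.1, or the definition of $T_1$ when $k_j=1$, gives nodes $u_{J-1},\dots,u_0$ with
$$|\{w:u_{j-1}\preceq w\prec u_j\}|\ge k_j,\qquad u_0\in V_0.$$
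These intervals, together with $k_0$ ancestors of $u_0$, would host $\mathbf k$.

Hence $V_P$ is empty. Every node, including $\infty$, has a *stage* $j\in\{0,\dots,P\}$, defined by membership in $V_{j-1}\setminus V_j$. The ancestors of a node of stage $j$ have stage at most $j$, and fewer than $\kappa_j$ of them have stage $j$.

Group the indices $j\ge1$ into *classes* by the value of $\kappa_j$, and let $\{0\}$ be a further class. There are $\Gamma=O(\lambda)$ classes. Let $n_j$ be the size of the class of $j$. If $j\ge1$ and $\kappa_j>1$, the smallest original batch size $k\ge2$ in that class satisfies
$$
\kappa_j\le4k,\qquad n_j\le\lambda\,\nu(k). \tag{9}
$$

### B.2 The Chain of Locks

Set
$$
D=\lceil32\ln(8n)\rceil,\qquad\rho=\frac B2,\qquad\tau_j=\frac1{16\Gamma n_j},\qquad\beta_j=\rho\sqrt{\tau_j/D},\qquad\beta_{P+1}=0 .
$$
Note that $\sum_j\tau_j=1/16$.

Draw a uniformly random orthonormal family $u_{j,i}\in\mathbb R^d$, for $0\le j\le P$ and $0\le i\le D$. Define coordinates $b_j\in\mathbb R^D$ and $q_j\in\mathbb R$ of a point $x$ by
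$$
b_{j,i}=\frac{\langle u_{j,i},x\rangle}{\beta_j}\quad(1\le i\le D),\qquad q_j=\frac{\langle u_{j,0},x\rangle}{\max\{\beta_j,\beta_{j+1}\}} .
$$

Draw independent uniform keys $\theta_j\in\{\pm1\}^D$. For $j\ge1$ put $h_j=q_{j-1}-\tau_j+\|b_j\|/\sqrt D$. The *links* are
$$
\begin{aligned}
\varphi_0&=1+\max\Big\{\frac{\|b_0\|}{\sqrt D}-\frac{2\langle\theta_0,b_0\rangle}{D},\ -q_0-\tau_0\Big\},\\
\varphi_j&=\max\Big\{\frac1D\sum_{i=1}^D(h_j-2\theta_{j,i}b_{j,i})_+,\ q_{j-1}-q_j-2\tau_j\Big\}\qquad(j\ge1).
\end{aligned}
$$
Each link is convex. As a function of $(b,q)$, it is $4$-Lipschitz in $\ell_\infty$, and hence in $\ell_2$.

**Samples.** A sample is a list $z=(\hat\theta_0,\dots,\hat\theta_P)$ whose coordinates are independent given the keys. If $\kappa_j\le1$, then $\hat\theta_j=\theta_j$. Otherwise $\hat\theta_{j,i}\in\{\pm4\sqrt{\kappa_j}\}$, with mean $\theta_{j,i}$.

For $j\ge1$, the first entry of $\varphi_j$ equals $Y_j+\frac1D\sum_i\theta_{j,i}Z_{j,i}$, where
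$$
Y_j=\frac1{2D}\sum_i\big[(h_j-2b_{j,i})_++(h_j+2b_{j,i})_+\big],\qquad
Z_{j,i}=\frac{(h_j-2b_{j,i})_+-(h_j+2b_{j,i})_+}2 .
$$
Let $\alpha_j=h_j+2\|b_j\|_\infty$, so that $|Z_{j,i}|\le(\alpha_j)_+$. None of $Y_j,Z_{j,i},\alpha_j$ involves a key. Define
$$
c_j=\Big(\alpha_j-2\max_{j'}\big(\alpha_{j'}+\tfrac{\tau_j}2\big)_+\Big)_+,\qquad
\Xi_j=\frac1D\sum_i(\hat\theta_{j,i}-\theta_{j,i})\operatorname{clip}(Z_{j,i},c_j).
$$
Here $j'$ ranges over the later indices in the class of $j$, and an empty maximum is $0$. The map $\operatorname{clip}(\cdot,c)$ is the projection onto $[-c,c]$.

Each $\Xi_j$ has mean zero and is $O(\sqrt{\kappa_j})$-Lipschitz in $(b,q)$. The clipping ensures that few of them are nonzero at once. Indeed, if $j<j'$ are in the same class and $c_j,c_{j'}>0$, then $\alpha_{j'}>0$ and $\alpha_j>2\alpha_{j'}+\tau_j$.

Consider the box on which all coordinates have absolute value at most $1+4\rho/\min_{j\le P}\beta_j$. On this box, $\alpha_j/\tau_j$ is bounded by a polynomial in $n$. So at each point of the box, only $O(\lambda)$ terms of a class are nonzero. Comparing two points involves at most twice as many terms. Hence
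$$
\text{the sum of the }\Xi_j\text{ over one class is }O(\lambda\sqrt{\kappa_j})\text{-Lipschitz on the box.} \tag{10}
$$

### B.3 Smoothing and Extension

Let $\mathsf S_j$ be convolution in the coordinates $(b,q)$ with the product of the densities $h^{-1}\cos^2(\pi w/2h)$ on $[-h,h]$, where $h=\tau_j/32$. It is the same operator for all indices in a class. It is linear, preserves convexity and Lipschitz constants, and fixes affine functions.

The score $\psi(w)$, that is, the gradient of the log density, has independent centered coordinates of variance $\pi^2/h^2$. For a Lipschitz function $\varphi$,
$$\nabla^2\mathsf S_j\varphi=-\mathbb E\big[\nabla\varphi(\cdot+w)\,\psi(w)^\top\big].$$
By Cauchy–Schwarz, $\mathsf S_j$ therefore maps $L$-Lipschitz functions to $(\pi L/h)$-smooth ones.

Define the following functions of $x$:
$$
l=-\frac{2\langle\theta_0,b_0\rangle}D,\qquad \hat l=-\frac{2\langle\hat\theta_0,b_0\rangle}D,\qquad
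\Psi=\sum_{j\ge0}\mathsf S_j\varphi_j-l,\qquad\Xi=\sum_{j\ge1}\mathsf S_j\Xi_j .
$$

The coordinates used by the class of $j$ form a $(1/\beta_j)$-Lipschitz function of $x$. Also $1/\beta_j=O(\lambda\sqrt{n_j}/B)$ and $1/\tau_j=O(\lambda n_j)$. Links of equal parity use orthogonal directions. Hence $\Psi$ is convex and $O(\lambda^3(P+1)^2/B^2)$-smooth.

For the same reasons, $\Psi$ and $l$ are $G$-Lipschitz with $G=C\lambda(P+1)/B$. We choose $C$ so that $G\rho\ge2\ge|\Psi(0)|$.

Next, $\Xi(0)=0$. Summing (10) over the classes shows that, for $\|x\|\le3\rho$,
$$
\|\nabla\Xi\|\le\frac{C\lambda^3}B\max_j\sqrt{\kappa_jn_j},\qquad
\|\nabla^2\Xi\|\le\frac{C\lambda^5}{B^2}\max_j\sqrt{\kappa_j}\,n_j^2, \tag{11}
$$
where the maxima are over $j\ge1$ with $\kappa_j>1$.

It remains to make distant queries uninformative. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|x\|\le2\rho$ and to $0$ for $\|x\|\ge3\rho$. Choose it with $\|\nabla\chi\|\le C/\rho$ and $\|\nabla^2\chi\|\le C/\rho^2$. Let
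$$
W(x)=\int_0^{\|x\|}\min\{(r-\rho)_+,2\rho\}\,dr .
$$
This function is convex and $1$-smooth. Its Hessian is at least $I/2$ on the annulus $2\rho<\|x\|<3\rho$, and $W(x)\ge\rho\|x\|/4$ for $\|x\|\ge2\rho$.

With $\varepsilon=c\lambda^{-7}\operatorname{val}(\mathbf k)$ and a large absolute constant $C_0\ge16$, the instance is
$$
f(x;z)=\varepsilon\Big[\hat l+\chi\,(\Psi+\Xi)+\frac{C_0G}\rho W\Big],\qquad
F(x)=\varepsilon\Big[l+\chi\Psi+\frac{C_0G}\rho W\Big].
$$

**Convexity and smoothness.** The Hessian of $\chi\Psi$ is $\chi\nabla^2\Psi$ plus terms that are supported on the annulus and have norm $O(G/\rho)$. For large $C_0$, the term in $W$ dominates these, so $F$ is convex. Its smoothness is $O(\varepsilon\lambda^5(J+1)^2/B^2)$, which is at most $H$ for small $c$.

**Noise.** Since $\Xi(0)=0$, multiplication by $\chi$ changes the bounds (11) only by constant factors. The gradient of $\hat l-l$ is constant and has norm $O(\lambda\sqrt{k_0}/B)$. By (9), for every $x$ and $z$,
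$$
\|\xi\|\le\frac{C\varepsilon\lambda^{7/2}}B\Big(\sqrt{k_0}+\max_{k\ge2}\sqrt{k\,\nu(k)}\Big)\le\sigma,\qquad
\|\nabla\xi\|\le\frac{C\varepsilon\lambda^7}{B^2}\max_{k\ge2}\sqrt k\,\nu(k)^2\le\delta .
$$
So the instance is uniform.

**The gap.** Let $x^\circ$ be the point in the span of the $u_{j,i}$ with $b_j=\theta_j$ and $q_j=1$ for all $j$. Then $\|x^\circ\|^2\le3D\sum_j\beta_j^2\le\rho^2$. All links vanish at $x^\circ$, so
$$F(x^\circ)\le\varepsilon\sum_j\frac{4\tau_j}{32}=\frac{\varepsilon}{128}.$$

For $\|x\|\ge2\rho$, we have $F(x)\ge\varepsilon(C_0/4-3)G\|x\|\ge2\varepsilon$. In particular, $F$ has a minimizer of norm at most $B$.

For $\|x\|\le2\rho$, bound each link from below by its second entry. These entries are affine and telescope, which gives $F(x)\ge\varepsilon(7/8-q_P)$. Therefore
$$
F(x)-F(x^*)\ge\varepsilon/2\qquad\text{whenever }\|x\|\ge2\rho\text{ or }q_P\le1/4 . \tag{12}
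$$

### B.4 What the Algorithm Can Learn

Define $f^{[j]}$ from $f$ by three changes:

- Delete $\varphi_{j'}$ and $\Xi_{j'}$ for all $j'>j$.
- Omit these indices from the maxima that define the clipping levels.
- Keep only the first entry of the maximum in $\varphi_j$.

For $j\ge1$, the clipping in $\Xi_j$ is now inactive, and $\varphi_j+\Xi_j$ becomes $Y_j+\frac1D\sum_i\hat\theta_{j,i}Z_{j,i}$. For $j=0$, the key cancels in $\Psi$. Hence $f^{[j]}(\cdot;z)$ depends only on
$$
\text{the directions of }b_0,\dots,b_j,q_0,\dots,q_{j-1};\qquad\theta_0,\dots,\theta_{j-1};\qquad\hat\theta_0,\dots,\hat\theta_j . \tag{13}
$$

Call $x$ *$j$-blind* if $\|x\|>3\rho$, or if both of the following hold:

1. All coordinates of $q_j,\dots,q_P$ and $b_{j+1},\dots,b_P$ have absolute value at most $\min_{j'}\tau_{j'}/32$.
2. $\langle\theta_j,b_j\rangle\le\sqrt D\,\|b_j\|/2$.

**Lemma B.1.** If $x$ is $j$-blind, then $f(\cdot;z)=f^{[j]}(\cdot;z)$ near $x$, for every $z$.

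*Proof.* If $\|x\|>3\rho$, then $\chi$ vanishes near $x$ and the claim is immediate. Otherwise, for each class, consider any point of its convolution cube around $x$.

Let $j'>j$. The coordinates used by link $j'$ have absolute value at most $\tau_{j'}/16$. Thus $\alpha_{j'}\le-3\tau_{j'}/4$, and the second entry of $\varphi_{j'}$ is negative. So $\varphi_{j'}=\Xi_{j'}=0$, and index $j'$ affects no clipping level.

Now consider link $j$. The quantity $\|b_j\|/\sqrt D-2\langle\theta_j,b_j\rangle/D$ is nonnegative at $x$, by condition 2. It is therefore at least $-3\tau_j/32$ on the cube. Also $|q_j|\le\tau_j/16$ there. Using $a_+\ge a$, the first entry of $\varphi_j$ exceeds the second by at least $\tau_j(1-3/32-1/16)>0$.

All these comparisons have slack, so they persist in a neighborhood of $x$. ∎

Consider the *ideal run*, in which each node of stage $j$ is answered from $f^{[j]}$. Fix a node of stage $j$ and one of its points $x$.

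**Condition 1.** By (13), $x$ is conditionally independent of the directions in condition 1, given the other directions. Each direction in condition 1 is conditionally uniform on the unit sphere of a subspace of dimension at least $d-m$, where $m=(P+1)(D+1)$. For $\|x\|\le3\rho$, its inner product with $x$ thus has second moment at most $9\rho^2/(d-m)$.

Apply Chebyshev's inequality and a union bound over the $m$ directions and the $2n+1$ points, including the output. For a suitable $d$ polynomial in $n$, condition 1 fails at some point of norm at most $3\rho$ with probability at most $1/4$.

**Condition 2.** Condition on the shared randomness, on all directions, and on the keys and sample components with index below $j$. Process the ancestors of the node in a fixed topological order. Fewer than $\kappa_j$ of them read a component $\hat\theta_j$. Given $\theta_j$, each newly read component is a fresh independent copy, however its pool index was chosen. So $x$ is a function of $\kappa_j-1$ conditionally i.i.d. copies of $\hat\theta_j$.

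Compare this with the law under which the signs of these copies are fair and independent of $\theta_j$. Under that law, Hoeffding's inequality bounds the failure probability of condition 2 by $e^{-D/8}$. The likelihood ratio of the true law has second moment
$$
\Big(1+\frac1{16\kappa_j}\Big)^{D(\kappa_j-1)}\le e^{D/16}.
$$
By Cauchy–Schwarz, the true failure probability is at most $e^{-D/32}\le1/(8n)$. A union bound over the $2n$ query points gives at most $1/4$.

**Conclusion.** With probability at least $1/2$, every query of the ideal run is blind for its stage, and the output satisfies the condition in (12). On this event, Lemma B.1 and induction in topological order show that the real and ideal runs coincide, for any local oracle.

The expected error over the random instance is therefore at least $\varepsilon/4$. Some fixed choice of directions and keys attains this bound. ∎

## Appendix C: Proofs of the Corollaries

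By Theorem 3.1, it suffices to estimate $\varepsilon(\mathcal G)$, which is always at most $HB^2$.

A schedule of value $\varepsilon$ has $J\le\sqrt{HB^2/\varepsilon}$ and $k_j\le\max\{1,\sigma^2B^2/\varepsilon^2\}$ for all $j$. It also satisfies
$$
\nu(k)\le\min\Big\{J,\ \frac{\sigma^2B^2}{k\varepsilon^2},\ \frac{\sqrt{\delta B^2/\varepsilon}}{k^{1/4}}\Big\}\qquad(k\ge2). \tag{14}
$$
If $\varepsilon\ge\sigma B/\sqrt n$, all batch sizes are at most $n$, and so
$$
\sum_{j\ge0}k_j=k_0+\sum_{k=1}^n\nu(k)\le J+\frac{2\lambda\sigma^2B^2}{\varepsilon^2}. \tag{15}
$$

### C.1 Proof of Corollary 3.1

**Lower bound.** The following schedules are not hosted:

- $k_0=0$, followed by $KR+1$ batches of size one;
- $k_0=MKR+1$, with $J=0$;
- $k_0=0$, followed by $R+1$ batches of size $K+1$.

The first exceeds the depth of the graph, and the second exceeds its size. For the third, a node has fewer than $K$ ancestors in its own round. So the earliest round met by $S_j$ must strictly increase with $j$, which is impossible. The largest of the three values is at least $c\min\{HB^2,E\}$.

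**Upper bound.** Take a schedule of value $\varepsilon\ge C\lambda E$. By (14),
$$
X:=\sum_{j\ge1}\min\{k_j,K\}=\sum_{k\le K}\nu(k)\le J+\min\Big\{KJ,\ \frac{\lambda\sigma^2B^2}{\varepsilon^2},\ 2K^{3/4}\sqrt{\frac{\delta B^2}\varepsilon}\Big\}\le\frac{KR}{10}.
$$
By (15), $\sum_jk_j\le MKR/10$.

Give the initial batch $\lceil k_0/(MK)\rceil$ rounds. Pack the other batches greedily, in order, into bins of capacity $K$, treating batch $j$ as having size $\min\{k_j,K\}$. Two consecutive bins hold more than $K$, so there are at most $1+2X/K$ bins.

A bin of batches of size at most $K$ runs on one machine in one round. A larger batch is alone in its bin, and runs on all machines in $\lceil k_j/(MK)\rceil$ rounds. The total number of rounds is an integer, and it is at most
$$
2+\frac{2X}K+\frac{\sum_jk_j}{MK}\le2+\frac{3R}{10}<R+1 .
$$
Hence the schedule is hosted, and $\varepsilon(\mathcal G)\le C\lambda E$. ∎

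### C.2 Proof of Corollary 3.2

Constants here may depend on $p$.

**Lower bound.** The graph does not host $T+1$ batches of size one. It also does not host $(k_0;1)$ with $k_0=T\min\{M,(2T+1)^p\}$, since no query node has that many ancestors.

**Upper bound.** Take a schedule of value
$$\varepsilon\ge C\lambda^2\Big(\frac{HB^2}{T^2}+\frac{\sigma B}{\sqrt{T\min\{M,T^p\}}}\Big).$$
A fixed machine can distribute a batch of size $k$ among the machines within distance $k^{1/(p+1)}$, and collect the answers, in $O(k^{1/(p+1)}+k/M)$ steps.

Since $p\ge3$ and $\delta\le H$, equation (14) gives
$$
\sum_{j\ge1}k_j^{1/(p+1)}\le2\sum_{k\in\{1,2,4,\dots\},\ k\le n}k^{1/4}\nu(k)\le2\lambda\sqrt{HB^2/\varepsilon}.
$$
Combine this with $k_0\le\sigma^2B^2/\varepsilon^2$ and (15). For large $C$ the total time is at most $T$, so the schedule is hosted.

**The case $p=2$.** Take $M=T^2$, $\delta=H$ and $\sigma=HB/\sqrt T$. The expression in the corollary is then $\Theta(HB^2/T^2)$.

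Only $O(t^3)$ nodes lie between two nodes that are $t$ steps apart. So a batch of size $T^2$ forces a gap of $\Omega(T^{2/3})$ steps between the batches before and after it. Hence $\lceil CT^{1/3}\rceil$ batches of size $T^2$ are not hosted. This schedule has value $\Theta(HB^2/T^{5/3})$. ∎
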